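# A Short Analysis of Active Nearest Neighbors in Changing Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm ANDA of Berlind and Urner learns a target task from labeled source data and a selected set of target labels. Their main theorem bounds its expected loss by $(1+\sqrt{8/k})$ times the Bayes loss plus two finite sample terms, however unrelated source and target may be. We give a short, self-contained proof of this theorem. The original proof imports two lemmas that rest on Chernoff bounds. We replace one by a count, and the other by a single line of Markov and Cauchy–Schwarz that produces exactly the constant $\sqrt{8/k}$. Both finite sample terms become smaller, and the condition $k\ge 10$ is no longer needed. We also prove the accompanying query bound without VC theory.

## 1 Introduction

Under covariate shift, a source task and a target task share a labeling rule but differ in where their points fall. Source labels then help wherever source points lie close to the target data. Berlind and Urner [1] built ANDA on this observation. It requests target labels where labeled points are scarce, and predicts by a $k$-nearest neighbor vote.

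Their loss bound has three ingredients: a geometric lemma on nearest neighbor radii, a bound on the mass of poorly sampled cells, and a bound on the error of a majority vote. The last two carry the probabilistic work and are quoted from Shalev-Shwartz and Ben-David [2]. In this note we prove the theorem from first principles. Our results are as follows.

**Bounding the loss.** Theorem 1 contains the main theorem of [1] at full strength. The key step concerns the vote. Suppose that each of $k$ independent voters is wrong with probability $p$. The fraction of wrong votes has variance at most $p/k$, and the majority is wrong with probability at most $2p$. Cauchy–Schwarz bounds the excess error by twice the geometric mean of these two numbers, which is $p\sqrt{8/k}$. The rest of the proof is one triangle inequality and one count.

**Bounding the number of queries.** Theorem 2, which is independent of Theorem 1, recovers the query guarantee of [1]. That guarantee involves one ball per target point, so a union bound can replace uniform convergence over all balls.

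Appendix A compares the proofs with earlier work and credits the ideas they use.

### 1.1 Notation

We work in the setting of [1]. The space $(\mathcal X,\rho)$ is separable metric, with closed balls $B_r(x)$. The target distribution $P_T$ on $\mathcal X\times\{0,1\}$ has marginal $D_T$, whose support is $\mathcal X_T$, and regression function $\eta(x)=\mathbb P[y=1\mid x]$. The loss of a classifier is $\mathcal L_T(h)=\mathbb P_{(x,y)\sim P_T}[h(x)\ne y]$, and $h^*(x)=\mathbf 1[\eta(x)\ge 1/2]$ is the Bayes classifier. We write $\mathrm N_\epsilon(\mathcal X_T,\rho)$ for the least number of sets of diameter at most $\epsilon$ needed to cover $\mathcal X_T$.

The target sample $T$ consists of $m_T$ independent draws from $D_T$. The source sample $S$ consists of $m_S$ points, either fixed arbitrarily or drawn independently of $T$. Given all the points, their labels are independent, and a point $z$ has label $1$ with probability $\eta(z)$. As in the proof in [1], expected losses are averaged over these labels as well as over $T$. We call $\eta$ *$\lambda$-Lipschitz* if $|\eta(z)-\eta(z')|\le\lambda\rho(z,z')$ for all $z,z'\in\mathcal X_T\cup S$.

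Sample points are counted with multiplicity, and a sample point is included in its own list of neighbors. Distance ties are broken without looking at labels.

## 2 The algorithm

The definition and the algorithm in this section are due to [1].

**Definition** ($(k,k')$-NN-cover)**.** Let $k\le k'$. A sample $R$ is a *$(k,k')$-NN-cover* of $T$ if each $z\in T\setminus R$ has at least $k$ members of $R$ among its $k'$ nearest neighbors in $T\cup R$.

**Algorithm 1** $\mathrm{ANDA}(S,T,k,k')$

1. From the positions of the points, choose $T^l\subseteq T$ so that $R=S\cup T^l$ is a $(k,k')$-NN-cover of $T$.
2. Obtain the labels of $T^l$.
3. Classify each $x$ by a majority vote of its $k$ nearest neighbors in $R$.

Three rules for step 1 are given in [1], and none of them reads labels. *Safe* selects the set $T_{\rm safe}$ of target points that have fewer than $k$ source points among their $k'$ nearest neighbors in $S\cup T$. *EMMA* builds a cover greedily. *Safe-EMMA* runs the greedy rule on $T_{\rm safe}$. The name ANDA-S refers to ANDA with Safe or Safe-EMMA, both of which query only within $T_{\rm safe}$.

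## 3 Performance guarantees

The loss bound holds for every rule in step 1, and the query bound holds for ANDA-S. Complete proofs are in Appendix B.

### 3.1 Bounding the loss

The cover property is used only through the following observation.

**Lemma 1.** *Let $R$ be a $(k,k')$-NN-cover of $T$, and let $G$ be a set of diameter at most $\epsilon$ that contains at least $k'$ points of $T$. Then every $x\in G$ has at least $k$ points of $R$ within distance $2\epsilon$.*

**Theorem 1.** *Let $\eta$ be $\lambda$-Lipschitz, let $k'\ge k\ge1$, and put $c=\sqrt{8/k}$. For every $\epsilon>0$, every $m_T$, and every source sample $S$ with labels generated by $\eta$,*

$$\mathbb E\big[\mathcal L_T(\mathrm{ANDA}(S,T,k,k'))\big]\le(1+c)\,\mathcal L_T(h^*)+(4+2c)\lambda\epsilon+\frac{\mathrm N_\epsilon(\mathcal X_T,\rho)\,k'}{m_T+1}.$$

For $k\ge2$ we have $4+2c\le 8$, so the right-hand side is at most

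$$\big(1+\sqrt{8/k}\big)\mathcal L_T(h^*)+9\lambda\epsilon+\frac{2\,\mathrm N_\epsilon(\mathcal X_T,\rho)\,k'}{m_T}.$$

This is the bound that [1, Theorem 1] asserts for $k\ge10$.

### 3.2 Bounding the number of queries

Now let the source points be i.i.d. from a distribution $D_S$, and write $\beta(B)=D_S(B)/D_T(B)$. Let $B_{j,T}(x)$ be the smallest closed ball centered at $x$ that holds at least $j$ points of $T$.

The proof in [1] takes the balls $B_{Ck,T}(x)$ below to hold exactly $Ck$ target points. We assume either this, or that distance ties are broken in favor of source points. Some such convention is necessary: if all points coincide and ties favor $T$, then Safe queries all of $T$.

**Theorem 2.** *Let $w>0$, $C>1$, $m_T>k'=(C+1)k$ and $m_S\ge 9m_T/(Cw)$. With probability at least $1-3m_Te^{-k/3}$, ANDA-S queries no point $x\in T$ with $\beta(B_{Ck,T}(x))>w$.*

Theorem 2 of [1] reaches this conclusion with probability $1-2\delta$. It assumes two further lower bounds on $m_S$, and that $k\ge9(d\ln(2m_T)+\ln(6/\delta))$, where $d$ is the VC-dimension of the class of balls. We have $d\ge1$ as soon as $\mathcal X$ has two points. For $\delta<1$, this condition on $k$ therefore gives $3m_Te^{-k/3}\le\delta$, and their statement follows.

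## References

[1] C. Berlind and R. Urner, "Active nearest neighbors in changing environments." Numbering follows the version with proofs in Appendix D. A conference version appears in *ICML*, PMLR 37, pp. 1870–1879, 2015.

[2] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*. Cambridge University Press, 2014.

[3] S. Kpotufe and G. Martinet, "Marginal singularity, and the benefits of labels in covariate-shift," arXiv:1803.01833, 2018.

[4] L. Devroye, "On the asymptotic probability of error in nonparametric discrimination," *The Annals of Statistics*, vol. 9, no. 6, pp. 1320–1327, 1981.

[5] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[6] I. J. Good, "The population frequencies of species and the estimation of population parameters," *Biometrika*, vol. 40, pp. 237–264, 1953.

[7] D. Berend and A. Kontorovich, "The missing mass problem," arXiv:1111.2328, 2011.

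[8] A. Maurer, "Concentration of the missing mass in metric spaces," arXiv:2206.02012, 2022.

[9] G. Biau and L. Devroye, *Lectures on the Nearest Neighbor Method*. Springer, 2015.

[10] K. Chaudhuri and S. Dasgupta, "Rates of convergence for nearest neighbor classification," in *NIPS*, 2014.

## A Related work

The only earlier proof of the loss bound that we know is the one in [1], which adapts [2, Theorem 19.5]. We keep its division of the space into well and poorly sampled cells. For the poorly sampled cells it cites [2, Lemma 19.6], which is proved by separating light from heavy cells, applying a Chernoff bound, and maximizing over the mass of a cell. For the vote it cites [2, Lemma 19.7]. There a second Chernoff bound reduces the claim to the inequality

$$(1-2p)\,e^{-kp+\frac k2(\ln(2p)+1)}\le p\sqrt{8/k}\qquad(0<p\le1/2,\ k\ge10),$$

which must then be verified separately. Our proof needs none of these steps.

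Lemma 1 uses the idea of [1, Lemma 1], which is to pass through an unlabeled target point. Working inside one cell shortens that argument and lowers its factor from 3 to 2. Kpotufe and Martinet [3] also adapt that lemma, and combine it with a high-probability regression bound to obtain nearly minimax rates for a refinement of ANDA.

Bounds of the form $(1+O(1/\sqrt k))\mathcal L_T(h^*)$ on the *asymptotic* nearest neighbor error are classical, and Devroye [4] obtained the best leading constant. Second moment arguments for that limit are also classical; see [5, Chapter 5]. For voters who err with probability $p$, the usual Cauchy–Schwarz argument gives excess error of order $\sqrt{p/k}$, which is too weak here when $p$ is small. The Chebyshev–Cantelli inequality gives order $p/\sqrt k$ for $p<1/2$, after a maximization over $p$. Our inequality (1) keeps the indicator of the error event inside Cauchy–Schwarz, as a standard proof of Cantelli's inequality does, and then bounds its mean by Markov's inequality. It holds for all $p\in[0,1]$ and leaves nothing to maximize.

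Our count of poorly sampled cells is the leave-one-out symmetry behind Good–Turing estimation [6]. See [7, 8] for missing mass in metric spaces, and [9] for this symmetry applied to nearest neighbor distances. In Theorem 2, the use of balls of prescribed mass around a fixed center follows Chaudhuri and Dasgupta [10]. All of these tools are standard, and our contribution is the short route through them.

## B Proofs

### B.1 Proof of Lemma 1

*Proof.* If all points of $T$ in $G$ belong to $R$, they are the required points. Otherwise take $z\in(T\cap G)\setminus R$. The ball $B_\epsilon(z)\supseteq G$ holds at least $k'$ points of $T$, so it holds the $k'$ nearest neighbors of $z$ in $T\cup R$. At least $k$ of these are in $R$, and $B_\epsilon(z)\subseteq B_{2\epsilon}(x)$. □

*Remark.* Safe-EMMA can be read as producing a cover of $T_{\rm safe}$ only. The conclusion of the lemma, and hence Theorem 1, holds under that reading too. If $T\cap G\subseteq T_{\rm safe}$, apply the lemma to $T_{\rm safe}$. Otherwise any $z\in(T\cap G)\setminus T_{\rm safe}$ has $k$ source points in $B_\epsilon(z)$, by the same argument.

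### B.2 Proof of Theorem 1

*Proof.* Fix the positions of the source points. We may assume that $N=\mathrm N_\epsilon(\mathcal X_T,\rho)$ is finite. Partition $\mathcal X_T$ into at most $N$ Borel cells of diameter at most $\epsilon$, by taking the closures of the sets in a cover and removing overlaps. Let $h$ be the output of ANDA, and let $(x,y)\sim P_T$ be an independent test example.

**The count.** Consider the $m_T+1$ points consisting of $T$ and $x$. Call one of them *sparse* if its cell holds at most $k'$ of them. At most $Nk'$ points are sparse. Since the points are i.i.d., each is equally likely to be sparse, so

$$\mathbb P[x\text{ is sparse}]\le\frac{Nk'}{m_T+1}.$$

**The vote.** Condition on $T$ and $x$, with $x$ not sparse. The cell of $x$ then holds at least $k'$ points of $T$, so by Lemma 1 the $k$ neighbors that vote on $h(x)$ lie within $2\epsilon$ of $x$. They were chosen without reading labels, so their labels and $y$ are still independent and distributed according to $\eta$.

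Let $V$ be the fraction of the $k$ votes that differ from $h^*(x)$, and put

$$p=\mathbb E[V],\qquad q=\mathbb P[y\ne h^*(x)].$$

The Lipschitz condition gives $p\le q+2\lambda\epsilon$. Since $V$ is an average of $k$ independent indicators, $\operatorname{Var}V\le p/k$. On the event $A=\{h(x)\ne h^*(x)\}$ we have $V\ge1/2$, so $\mathbb P[A]\le2p$ by Markov's inequality. Using $V\ge1/2$ on $A$ once more, and then Cauchy–Schwarz,

$$(1-2p)\,\mathbb P[A]\;\le\;2\,\mathbb E\big[(V-p)\mathbf 1_A\big]\;\le\;2\sqrt{\operatorname{Var}V\cdot\mathbb P[A]}\;\le\;2\sqrt{\frac pk\cdot2p}\;=\;cp.\tag{1}$$

The prediction is wrong with probability $1-q$ on $A$ and with probability $q$ off $A$. Hence

$$\begin{aligned}
\mathbb P[h(x)\ne y]&=q+(1-2q)\,\mathbb P[A]\\
&\le q+(1-2p)\,\mathbb P[A]+4\lambda\epsilon\\
&\le q+cp+4\lambda\epsilon\\
&\le(1+c)\,q+(4+2c)\lambda\epsilon.
\end{aligned}$$

Now average over $T$ and $x$, bounding the error probability by $1$ when $x$ is sparse. The average of $q$ over $x\sim D_T$ is $\mathcal L_T(h^*)$, and the theorem follows. □

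### B.3 Proof of Theorem 2

*Proof.* For a binomial variable $Z$ and $s>0$, the inequality $1+u\le e^u$ gives $\mathbb E[s^Z]\le e^{(s-1)\mathbb E[Z]}$. Fix an index $i\le m_T$, let $x$ be the $i$-th target point, and put $B=B_{Ck,T}(x)$ and $t=Ck/(3m_T)$.

First condition on $x$. Let $U$ be the union of all closed balls centered at $x$ whose $D_T$-mass is below $t$. These balls are nested, so $D_T(U)\le t$. The number $Z$ of other target points in $U$ is thus binomial with mean at most $Ck/3$. If $D_T(B)<t$, then $B\subseteq U$ and so $Z\ge Ck-1$. By Markov's inequality for $2^Z$, and since $\ln2>2/3$,

$$\mathbb P[D_T(B)<t]\le2^{1-Ck}e^{Ck/3}\le2e^{-k/3}.$$

Next condition on $T$, and suppose that $D_T(B)\ge t$ and $\beta(B)>w$. The number $Z'$ of source points in $B$ is binomial with mean at least $m_Swt\ge3k$. By Markov's inequality for $2^{-Z'}$,

$$\mathbb P[Z'<k]\le2^ke^{-3k/2}\le e^{-k/3}.$$

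Take a union bound over $i$. With probability at least $1-3m_Te^{-k/3}$, every $x\in T$ with $\beta(B_{Ck,T}(x))>w$ has its $k$-th nearest source point inside $B_{Ck,T}(x)$. Under either tie convention, at most $Ck$ target points precede that source point in the neighbor order of $x$. Its rank in $S\cup T$ is therefore at most $Ck+k=k'$. So $x\notin T_{\rm safe}$, and ANDA-S does not query $x$. □
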